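\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amssymb,amsmath,amsthm,bm,times}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\traj}{\bm{x}}
\newcommand{\ctrl}{\bm{u}}
\newcommand{\hatV}{\widehat{V}}
\newcommand{\ddh}{\widehat{H}}
\newcommand{\VD}{V_{\mathcal{D}}}
\newcommand{\Du}{\mathcal{D}_u}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\LARGE \bf A Direct Proof that the Data-Driven Hamiltonian\\
Is Conservative for Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data-driven Hamiltonian (DDH) of Choi et al.\ lets Hamilton-Jacobi
reachability run on trajectory data in place of a model. Their main theorem
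concerns Lipschitz dynamics, Lipschitz constraint and target functions, and
valid uncertainty sets. It states that the viscosity solution obtained with
the DDH lies below the true value function. The original proof passes through
a differential game, and later proofs for related Hamiltonians invoke the
comparison principle. We give a self-contained proof under the same
assumptions, for the avoid and reach-avoid problems together. It maximizes
one penalized function over the closure of the set that the true system can
reach safely, and applies the definition of a viscosity subsolution at the
maximizer. No game, comparison theorem, or equation for the true value
function is needed. Beyond calculus and compactness, the only tools are
existence of solutions to Lipschitz differential equations and Gr\"onwall's
inequality.
\end{abstract}

\section{Introduction}

A safe set computed from data is useful only if it is safe for the system
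that produced the data. Hamilton-Jacobi (HJ) reachability describes safe sets
through a value function $V$, which solves an equation in which the dynamics
appear only through the Hamiltonian $H$ \cite{bansal,fisac}. Choi et al.\
\cite{choi} replace $H$ with a lower bound $\ddh$ built from data, the
\textit{data-driven Hamiltonian} (DDH). Their main theorem is that the
resulting solution satisfies $\hatV\le V$. The method has since been extended
to noisy data, running costs, and probabilistic models
\cite{bajelani,strong,liu,oh}.

Existing proofs of this guarantee are \textit{indirect}. In \cite{choi},
$\hatV$ is identified with the value of a fictitious game, by adapting the
theory of \cite{evans} and citing a uniqueness theorem. The shortest argument
we know is that of Liu, Cho, and Choi for the avoid problem
\cite[Lemma 2]{liu}: since $\ddh\le H$, the function $\hatV$ is a subsolution
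of the true equation, $V$ is a supersolution, and the comparison principle
orders them. Oh et al.\ \cite[Lemma 4]{oh} treat both problems this way, with
the comparison principle as a hypothesis. This argument is brief because the
quoted results carry all of the difficulty, as the case $\ddh=H$ shows.
Written out, it requires a dynamic programming principle for $V$, regularity
of $V$, the supersolution property, and a comparison theorem for an obstacle
problem on an unbounded domain.

Bounds of this type are classical in optimal control, where they are known as
optimality principles \cite[Ch.~III]{bardi}. They can also be proved by
constructing trajectories \cite{subbotin,clarke,sussmann}. For instance, one
can aim the system step by step and control the accumulated error, or apply a
viability theorem to the convexified dynamics and then a relaxation theorem.

We obtain the required trajectory \textit{directly}, from a single
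maximization. We compare $\hatV$ with the closure of the set of points that
the true system reaches safely, and not with $V$. This set is compact, so no
estimate at infinity is needed. It is also locally invariant wherever the
constraints are inactive, and this elementary fact replaces the viscosity
theory of $V$. The devices involved are well known. Doubling of variables
comes from Crandall and Lions \cite{crandall}, exponentially weighted
penalties appear in \cite{subbotin}, and the inequality at a nearest point of
an invariant set is the tangency condition of Bony \cite{bony}. What we add is
their arrangement into a short proof, with the following outcome:
\begin{itemize}
\item We prove \cite[Thm.~1]{choi} for both reachability problems, under its
assumptions of Lipschitz data and valid uncertainty sets, without quoting any
theorem on viscosity solutions, games, or differential inclusions.
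\item The proof covers every upper semicontinuous subsolution, with no growth
condition, and needs no continuity, convexity, or boundedness of the
uncertainty sets.
\item It shows that piecewise constant signals made of recorded inputs secure
the value $\hatV$ up to any positive tolerance.
\end{itemize}

\textit{Notations.} We write $\norm{\cdot}$ for the Euclidean norm and
$z=(x,t)\in\R^{n+1}$ for a state paired with a remaining time. We set
$\Omega=\R^n\times[0,\infty)$ and $D=(D_x,D_t)$. The superscript $i$ ranges
over the data points. Piecewise constant signals have finitely many pieces.

\section{Problem Formulation \& Background}

\subsection{Problem Formulation}

Following \cite{choi}, let the state $\traj(s)\in\R^n$ evolve under a control
$\ctrl(s)\in U$ according to
\begin{equation}
\dot{\traj}(s)=f(\traj(s),\ctrl(s)),\qquad \traj(-t)=x.
\label{eq:dyn}
\end{equation}
The unsafe set is $\{g\le0\}$ and the target set is $\{l\ge0\}$, for given
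functions $g,l:\R^n\to\R$.

\begin{assumption}[Lipschitz Data]
\label{as:lip}
There are $L,K>0$ such that $f(\cdot,u)$ is $L$-Lipschitz on $\R^n$ for every
$u\in U$, and $g$ and $l$ are $K$-Lipschitz.
\end{assumption}

Each of the four Lipschitz conditions on $f$ in \cite{choi} provides such an
$L$. The field $f$ is observed through a dataset
$\mathcal{D}=\{(x^i,u^i,v^i)\}_{i=1}^N$, where $N\ge1$, $u^i\in U$, and
$v^i=f(x^i,u^i)$. The set of recorded inputs is $\Du=\{u^1,\dots,u^N\}$.

\subsection{Hamilton-Jacobi Reachability}

The true value functions of the \textit{Avoid} and \textit{ReachAvoid}
problems are, respectively,
\begin{align}
V(x,t)&=\sup_{\ctrl(\cdot)}\min_{s\in[-t,0]}g(\traj(s)),
\label{eq:VA}\\
V(x,t)&=\sup_{\ctrl(\cdot)}\max_{s\in[-t,0]}
\min\Big\{l(\traj(s)),\min_{\tau\in[-t,s]}g(\traj(\tau))\Big\}.
\label{eq:VRA}
\end{align}
All we use about the admissible signals is that they include the piecewise
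constant ones. Let $\VD$ denote the same supremum taken only over piecewise
constant signals with values in $\Du$, so that $\VD\le V$.

With $H(x,p)=\sup_{u\in U}p^\top f(x,u)$, the associated HJ variational
inequalities (HJ-VIs) \cite{fisac} are as follows.

\smallskip
\noindent\textit{Avoid}, with terminal condition $V(\cdot,0)=g$:
\begin{equation}
0=\min\{g-V,\,-D_tV+H(x,D_xV)\}.
\label{eq:viA}
\end{equation}
\textit{ReachAvoid}, with terminal condition $V(\cdot,0)=\min\{l,g\}$:
\begin{equation}
0=\min\big\{g-V,\max\{l-V,-D_tV+H(x,D_xV)\}\big\}.
\label{eq:viRA}
\end{equation}
These equations serve here only to define $\hatV$. We never use that
\eqref{eq:VA} and \eqref{eq:VRA} solve them.

\section{Conservatism of the Data-driven Hamiltonian}

\subsection{Concept}

The DDH attaches to each data point an uncertainty set
$\mathcal{E}(x;x^i)\subseteq\R^n$, which covers the change in velocity between
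$x^i$ and $x$.

\begin{assumption}[Valid Uncertainty Sets \cite{choi}]
\label{as:valid}
For all $i$ and all $x\in\R^n$, we have $f(x,u^i)-v^i\in\mathcal{E}(x;x^i)$.
\end{assumption}

The DDH is
\begin{equation}
\ddh(x,p)=\max_{i}\ \inf_{w\in\mathcal{E}(x;x^i)}p^\top(v^i+w),
\label{eq:ddh}
\end{equation}
where the infimum, possibly $-\infty$, accommodates unbounded sets. As in
\cite{choi}, choosing $w=f(x,u^i)-v^i$ gives
\begin{equation}
\ddh(x,p)\le\max_i\ p^\top f(x,u^i).
\label{eq:lower}
\end{equation}
No other property of $\ddh$ is needed.

The \textit{data-driven value function} of \cite{choi} is the viscosity
solution of \eqref{eq:viA} or \eqref{eq:viRA} with $\ddh$ in place of $H$. We
use only the following half of that definition.

\begin{definition}
\label{def:sub}
An upper semicontinuous $\hatV:\Omega\to\R$ is a \textit{subsolution} if
$\hatV(\cdot,0)$ is at most the terminal data and the following holds.
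Whenever $\phi\in C^1$ and $\hatV-\phi$ has a local maximum at $(x,t)$ with
$t>0$, the right side of the HJ-VI is nonnegative at $(x,t)$ when $V$, $DV$,
$H$ are replaced with $\hatV$, $D\phi$, $\ddh$.
\end{definition}

Holding the input $u^i$ moves $z=(x,t)$ along the vector field
\[
f^i(z):=\big(f(x,u^i),\,-1\big),
\]
which is $L$-Lipschitz on $\R^{n+1}$. We restate what we need from
Definition~\ref{def:sub} in terms of these fields.

\begin{proposition}
\label{prop:test}
Let Assumption~\ref{as:valid} hold, let $\hatV$ be a subsolution, and let
$\phi\in C^1$. Suppose $\hatV-\phi$ has a local maximum relative to $\Omega$
at $z=(x,t)$. Then:

(a) $\hatV(z)\le g(x)$.

(b) If $\max_i D\phi(z)^\top f^i(z)<0$, then $t=0$ for \textit{Avoid}, and
$\hatV(z)\le l(x)$ for \textit{ReachAvoid}.
\end{proposition}

\begin{proof}
For $t=0$, both claims follow from the terminal condition. For $t>0$, both
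entries of the outer minimum in the HJ-VI are nonnegative, and the first gives
(a). In (b), inequality \eqref{eq:lower} yields
$-D_t\phi+\ddh(x,D_x\phi)<0$ at $z$. This is impossible for \eqref{eq:viA},
and it forces $l(x)\ge\hatV(z)$ for \eqref{eq:viRA}.
\end{proof}

\begin{remark}
When $\ddh$ is discontinuous, subsolutions are usually defined with its upper
semicontinuous envelope. The envelope also satisfies \eqref{eq:lower}, whose
right side is continuous, so our results hold under either convention.
\end{remark}

\subsection{Data-driven Value Functions \& Safe Sets}

\begin{theorem}[{cf.\ \cite[Thm.~1]{choi}}]
\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:valid} hold. For both the
\textit{Avoid} and the \textit{ReachAvoid} problem, every subsolution $\hatV$,
and in particular every viscosity solution of the DDH-based HJ-VI, satisfies
\begin{equation}
\hatV(x,t)\le\VD(x,t)\le V(x,t)\quad\text{for all }(x,t)\in\Omega.
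\label{eq:main}
\end{equation}
\end{theorem}

The Appendix contains the complete proof. Its idea is easiest to see when
$\hatV$ is smooth. Take $c<\hatV(z_0)$, and consider the points of $\Omega$
that the true system can reach from $z_0$ with recorded inputs while keeping
$g>c$. Maximize $\hatV-\epsilon t$ over their closure. For small $\epsilon>0$,
the maximizer has $g\ge\hatV>c$. If time remains there, the system may
continue along every $f^i$, and maximality gives
$D\hatV^\top f^i\le-\epsilon$ for all $i$. By Proposition~\ref{prop:test}(b),
the task is therefore already complete at level $c$. For nonsmooth $\hatV$, a
quadratic penalty supplies the test function.

\begin{theorem}[{cf.\ \cite[Thm.~2]{choi}}]
\label{thm:sets}
Under the hypotheses of Theorem~\ref{thm:main}, for every $t\ge0$,
\[
\{x\mid\hatV(x,t)\ge0\}\subseteq\{x\mid V(x,t)\ge0\}.
\]
If $\hatV(x,t)>0$, then some piecewise constant signal with values in $\Du$
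avoids the unsafe set on $[-t,0]$ (\textit{Avoid}), or reaches the target by
time $0$ and avoids the unsafe set until then (\textit{ReachAvoid}).
\end{theorem}

\begin{proof}
Inequality \eqref{eq:main} gives the inclusion. If $\hatV(x,t)>0$, then
$\VD(x,t)>0$, so one of the signals defining $\VD$ has a positive payoff.
\end{proof}

\subsection{Example: A Switched Integrator}

The proof allows a small error because the supremum in $V$ need not be
attained. Let $f(x,u)=u$ on $\R$, with $U=\Du=\{-1,1\}$,
$\mathcal{E}\equiv\{0\}$, and $g(x)=-|x|$. Then $\ddh(x,p)=|p|$. The function
$\hatV(x,t)=-|x|$ is an \textit{Avoid} subsolution, since it equals $g$ and
every test function in Definition~\ref{def:sub} has $D_t\phi=0$. From $x=0$,
fast switching gives payoffs arbitrarily close to $\hatV(0,t)=0$, but for
$t>0$ no signal holds the state at $0$.

\section{Conclusion \& Future Work}

For Lipschitz data and valid uncertainty sets, the conservatism of the DDH
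follows from one maximization over a compact set. The argument bounds any
solution of the DDH-based HJ-VI, so it does not depend on uniqueness. It
neither uses nor reproves the game representation of $\hatV$ that serves as an
intermediate step in \cite{choi}. Like the original theorem, it concerns exact
solutions and does not bound the error of a numerical solver. It also yields
open-loop signals, not a feedback law. A version that accounts for
discretization error would be a useful next step.

\section*{Appendix: Proof of Theorem~\ref{thm:main}}

Fix $z_0=(x_0,t_0)\in\Omega$, a level $c<\hatV(z_0)$, and $\delta\in(0,1)$.
Define the open set
\[
O=\{(x,t)\in\R^{n+1}\mid g(x)>c-K\delta,\ t>-\delta\}.
\]
A \textit{path} is a curve that starts at $z_0$ and follows finitely many
integral curves of the fields $f^i$ in succession. It has the form
$(\traj(s),-s)$ for $s\in[-t_0,s_1]$, where $\traj$ solves \eqref{eq:dyn}
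under a piecewise constant signal with values in $\Du$. Any final time
$s_1\ge-t_0$ is allowed, and paths in $O$ have $s_1<\delta$. By Gr\"onwall's
inequality, all paths with $s_1\le1$ stay in one bounded set and satisfy
$\norm{\dot{\traj}}\le M$, where $M$ does not depend on $c$ or $\delta$.

\begin{lemma}
\label{lem:path}
Some path in $O$ ends at distance less than $\delta$ from a point
$\bar z=(\bar x,\bar t)\in\Omega$ that satisfies $\bar t=0$ (\textit{Avoid})
or $l(\bar x)\ge c$ (\textit{ReachAvoid}).
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the path in Lemma~\ref{lem:path}, along which $g>c-K\delta$. If $s_1<0$,
continue its trajectory to time $0$ with the input $u^1$. For \textit{Avoid},
we have $s_1>-\delta$, so the continuation lowers $g$ by at most $KM\delta$.
For \textit{ReachAvoid}, the time $s=\min\{s_1,0\}$ is within $\delta$ of
$s_1$, so $\norm{\traj(s)-\bar x}\le(1+M)\delta$, and we use this $s$ in
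\eqref{eq:VRA}. In both cases,
\[
\VD(z_0)\ge c-K(1+M)\delta.
\]
Letting $\delta\downarrow0$ and $c\uparrow\hatV(z_0)$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $R$ be the closure of the set consisting of $z_0$ and the endpoints of all
paths in $O$. It is compact, and so is
\[
C=\{(z,y)\in\Omega\times R\mid\norm{z-y}\le\delta\}.
\]

\textit{1) Maximize.} By upper semicontinuity, $\hatV(z)$ has an upper bound
$m$ on $C$. Fix $\epsilon>0$ so small that
\[
\hatV(z_0)-\epsilon e^{2Lt_0}\ge c>m-\delta^2/\epsilon.
\]
For $z=(x,t)$, put
\[
\phi_y(z)=e^{2Lt}\big(\epsilon+\norm{z-y}^2/\epsilon\big),
\]
and let $(\bar z,\bar y)$ maximize $\hatV(z)-\phi_y(z)$ over $C$, with
$\bar z=(\bar x,\bar t)$. The pair $(z_0,z_0)$ shows that the maximum is at
least $c$. Hence
\[
\hatV(\bar z)\ge c,\qquad\norm{\bar z-\bar y}<\delta.
\]
The distance constraint is thus inactive, and $\hatV-\phi_{\bar y}$ has a
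local maximum relative to $\Omega$ at $\bar z$.
Proposition~\ref{prop:test}(a) gives $g(\bar x)\ge c$. Since also
$\bar t\ge0$, we get $\bar y\in O$. It follows that $z_0\in O$, for otherwise
$R=\{z_0\}$ would miss $O$. So $z_0$ is itself the endpoint of a path in $O$,
and we can choose endpoints $y_k$ of paths in $O$ with $y_k\to\bar y$.

\textit{2) Move $\bar y$.} Fix $i$, and let $\gamma$ be the integral curve of
$f^i$ with $\gamma(0)=\bar y$. Choose $h>0$ with $\gamma([0,h])\subset O$. By
Gr\"onwall's inequality, the integral curves of $f^i$ starting at $y_k$
converge to $\gamma$ uniformly on $[0,h]$. For large $k$ they lie in $O$, and
so they extend paths in $O$. Therefore $\gamma([0,h])\subset R$. By
maximality, $\bar y$ is a point of $R$ nearest to $\bar z$. The right
derivative of $\norm{\bar z-\gamma(\cdot)}^2$ at $0$ is thus nonnegative,
which means
\begin{equation}
d^\top f^i(\bar y)\le0,\qquad d:=\bar z-\bar y.
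\label{eq:normal}
\end{equation}

\textit{3) Test at $\bar z$.} Since $f^i$ is $L$-Lipschitz,
\eqref{eq:normal} gives $d^\top f^i(\bar z)\le L\norm{d}^2$. The last
component of $f^i$ is $-1$, so for every $i$,
\begin{align}
&D\phi_{\bar y}(\bar z)^\top f^i(\bar z)\nonumber\\
&\quad=e^{2L\bar t}\Big(\frac{2}{\epsilon}\,d^\top f^i(\bar z)
-\frac{2L}{\epsilon}\norm{d}^2-2L\epsilon\Big)\le-2L\epsilon.
\label{eq:strict}
\end{align}
Proposition~\ref{prop:test}(b) now gives $\bar t=0$ for \textit{Avoid}, and
$l(\bar x)\ge\hatV(\bar z)\ge c$ for \textit{ReachAvoid}. For large $k$ we
have $\norm{\bar z-y_k}<\delta$, and the path ending at $y_k$ is the one
required.
\end{proof}

\begin{remark}[Additional System Knowledge]
The refined Hamiltonians in \cite[Sec.~III-C]{choi} satisfy $\ddh\le H$, but
not necessarily \eqref{eq:lower}. Suppose Assumption~\ref{as:lip} holds and
$\sup_{u\in U}\norm{f(0,u)}<\infty$. Then the same proof gives $\hatV\le V$ for
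any $\ddh\le H$, once $\Du$ is replaced with $U$ and $\max_i$ with
$\sup_{u\in U}$. Indeed, the added hypothesis keeps the paths and their speeds
bounded, and the bound \eqref{eq:strict} does not depend on the input.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bansal}
S.~Bansal, M.~Chen, S.~Herbert, and C.~J. Tomlin, ``Hamilton-Jacobi
reachability: A brief overview and recent advances,'' in \emph{IEEE Conf.\
Decision and Control}, 2017, pp.~2242--2253.

\bibitem{fisac}
J.~F. Fisac, M.~Chen, C.~J. Tomlin, and S.~S. Sastry, ``Reach-avoid problems
with time-varying dynamics, targets and constraints,'' in \emph{Hybrid
Systems: Computation and Control}, 2015, pp.~11--20.

\bibitem{choi}
J.~J. Choi, C.~A. Strong, K.~Sreenath, N.~Cho, and C.~J. Tomlin,
``Data-driven Hamiltonian for direct construction of safe set from trajectory
data,'' in \emph{IEEE Conf.\ Decision and Control}, 2025, pp.~2951--2958.
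Extended version: arXiv:2504.03233.

\bibitem{bajelani}
M.~Bajelani, C.~A. Strong, C.~J. Tomlin, J.~J. Choi, and K.~van Heusden,
``Robust direct data-driven Hamiltonian for safe set computation under
measurement noise and disturbances,'' arXiv:2606.17292, 2026.

\bibitem{strong}
C.~A. Strong, A.~Surya, N.~Cho, J.~J. Choi, and C.~J. Tomlin, ``Data-driven
Hamiltonian for neural optimal control,'' arXiv:2610.36378, 2026.

\bibitem{liu}
Z.~Liu, N.~Cho, and J.~J. Choi, ``Data-driven Hamiltonian under parametric
uncertainty,'' arXiv:2611.25356, 2026.

\bibitem{oh}
S.~Oh, J.~Kim, J.~J. Choi, and N.~Cho, ``Gaussian process data-driven
Hamiltonian for probabilistic safe set construction,'' arXiv:2611.31764, 2026.

\bibitem{evans}
L.~C. Evans and P.~E. Souganidis, ``Differential games and representation
formulas for solutions of Hamilton-Jacobi-Isaacs equations,'' \emph{Indiana
Univ.\ Math.\ J.}, vol.~33, pp.~773--797, 1984.

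\bibitem{bardi}
M.~Bardi and I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity
Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.

\bibitem{subbotin}
A.~I. Subbotin, \emph{Generalized Solutions of First-Order PDEs: The Dynamical
Optimization Perspective}. Birkh\"auser, 1995.

\bibitem{clarke}
F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, and P.~R. Wolenski,
\emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

\bibitem{sussmann}
H.~J. Sussmann, ``Uniqueness results for the value function via direct
trajectory-construction methods,'' in \emph{IEEE Conf.\ Decision and Control},
2003.

\bibitem{crandall}
M.~G. Crandall and P.-L. Lions, ``Viscosity solutions of Hamilton-Jacobi
equations,'' \emph{Trans.\ Amer.\ Math.\ Soc.}, vol.~277, pp.~1--42, 1983.

\bibitem{bony}
J.-M. Bony, ``Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du
probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es,''
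\emph{Ann.\ Inst.\ Fourier}, vol.~19, pp.~277--304, 1969.

\end{thebibliography}

\end{document}
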